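\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\fontsize{14}{14}\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{cor}{{\sc Corollary}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{defn}{{\sc Definition}}
\newenvironment{proof}[1][Proof]{\noindent {\sl #1\/}:\enspace}{\hfill $\blacksquare$ \vspace{12pt}}
\newcommand{\step}[1]{\medskip\noindent{\sc Step #1.}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}[1]{\langle #1\rangle}

\begin{document}

\title{{\bf {\Large Ordinal Bayesian incentive compatibility and \\ ordinal efficiency beyond the uniform prior}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
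\maketitle

\begin{abstract}
Dasgupta and Mishra showed that, under the uniform prior, a random assignment mechanism can be ordinally Bayesian incentive compatible (OBIC), be ordinally efficient, and treat equals equally. We extend this possibility to other priors. With $n$ agents and $n$ objects, we construct one mechanism that treats equals equally and is OBIC under {\em every} exchangeable prior. For $n\le 6$ it is ordinally efficient. For larger $n$ it is ordinally efficient at every profile where some preference is held by exactly one agent. For $n\ge7$ we also construct an anonymous, ordinally efficient and OBIC mechanism, depending on the prior, for each independent and identical prior that meets an explicit diffuseness condition. The fraction of priors meeting the condition tends to one as $n$ grows. The first construction shows that the impossibility stated by Dasgupta and Mishra for locally robust OBIC fails for $n=4,5,6$. Their equivalence between local robustness and strategy-proofness under elementary monotonicity fails for every $n\ge3$, and we give a corrected version.
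\end{abstract}

\newpage

\section{Introduction}

This paper asks for which priors efficiency, fairness and Bayesian incentives can be reconciled in the random assignment model. With four or more agents, strategy-proofness is incompatible with ordinal efficiency and equal treatment of equals \citep{BM01}. \citet{DM22} replace strategy-proofness by {\em ordinal Bayesian incentive compatibility} (OBIC), under which truth-telling need only be best, in the sense of stochastic dominance, after averaging over the reports of the others. They prove that neutral mechanisms satisfying elementary monotonicity are OBIC under the uniform prior. The probabilistic serial mechanism is one of them, so the three requirements are compatible at that prior. They leave open what happens at a generic prior. They also state that compatibility is lost once OBIC must hold throughout a neighborhood of an independent and identical (i.i.d.) prior.

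We prove three results for markets with $n$ agents and $n$ objects.

First, we construct a mechanism that makes no use of the prior, treats equals equally, and is OBIC under all exchangeable priors at once (Theorem \ref{th:free}). These include all i.i.d.\ priors. If $n\le6$, the mechanism is ordinally efficient. For every $n$, it is ordinally efficient whenever some agent reports a preference that nobody else reports. At such a profile it is easy to describe. Seat the agents around a circle, and single out an agent whose report is unique, using a fixed ordering of preferences to choose among them. Order the others clockwise from her, insert her at a uniformly random position, let everyone pick in turn, and average among agents with equal reports. The pattern of reports around the circle supplies most of the randomness of the random priority mechanism, and the randomness that remains does no harm to efficiency.

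Second, for $n\ge7$ we obtain ordinal efficiency at all profiles, together with anonymity, when the designer knows the i.i.d.\ prior and the prior is {\em diffuse} (Theorem \ref{th:diffuse}). Diffuseness requires each ordered pair of objects to head a preference with probability at least $n^2$ times that of the most likely preference. It holds, for instance, if no preference is more than $(n-2)!/n^2$ times as likely as another. Together, the two theorems show that for every $n$ the three requirements are compatible on an open set of priors containing the uniform prior. This set contains all i.i.d.\ priors when $n\le 6$, and a fraction of them that tends to one as $n$ grows.

Third, we revisit local robustness. Our first theorem contradicts the impossibility stated by \citet{DM22} when $n\in\{4,5,6\}$. The reason is that i.i.d.\ priors cannot distinguish a profile of other agents' reports from its rearrangements. Under elementary monotonicity, local robustness is equivalent to strategy-proofness of the mechanism averaged over these rearrangements (Theorem \ref{th:robust}). For $n\ge 3$ this is strictly weaker than strategy-proofness. Their conclusions remain valid for anonymous mechanisms.

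Our results have two limits. For $n\ge7$, we do not settle whether a single mechanism can meet the three requirements at all profiles and all i.i.d.\ priors, or whether every non-diffuse prior admits a mechanism of its own. Also, the mechanisms of Theorems \ref{th:free} and \ref{th:diffuse} give the same interim shares as random priority. What they gain is efficiency profile by profile, the notion used in the impossibility theorems, and not higher interim welfare.

\subsection{Related literature}

OBIC is due to \citet{dAP88}. In voting, \citet{MS04} contrast the permissiveness of the uniform prior with a dictatorship theorem for generic independent priors, and \citet{KR23} obtain related results for random rules. The closest work to ours is \citet{DM22}, who bring these questions to random assignment.\footnote{We number their results as in arXiv:2009.13104.} \citet{GPTV23} use priors that treat objects symmetrically to obtain Bayesian incentive compatibility in fair division. Our priors need not have any such symmetry.

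The impossibility of \citet{BM01} was sharpened by \citet{MS17}, who use only the two invariance axioms in the decomposition of strategy-proofness of \citet{MS21}. \citet{BH26} determine the market sizes at which random priority is the only strategy-proof and ex-post efficient mechanism that treats equals equally. \citet{Manea09} shows that the fraction of profiles at which random priority is ordinally efficient tends to zero. For the mechanism of Theorem \ref{th:free}, which has the same interim shares, that fraction tends to one.

We borrow several tools. Lemma \ref{lem:list} is a form of the acyclicity criterion of \citet{BM01}. Lemma \ref{lem:insert}, on randomizing the position of a single agent, corresponds to the free-agent families of priority orders of \citet{HP22}. We include short proofs of both. The idea of replacing a lottery by the agents' messages also has precedents. \citet{CHLS19} purify mechanisms while preserving interim allocations when types are independent and atomless, and \citet{Walsh24} derandomizes mechanisms by asking agents for additional messages. Here the type space is finite, only preferences are reported, and equal treatment of equals prevents the mechanism from being deterministic. Finally, we use a standard rounding argument of the Shapley--Folkman kind \citep{Starr69}.

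\section{Model}

{\bf Assignments.} The set of agents is $N=\{1,\ldots,n\}$, with $n\ge2$, and $A$ is a set of $n$ objects. A {\bf share vector} is a probability distribution over $A$. An {\bf assignment} is a bistochastic matrix $L$, whose row $L_i$ is the share vector of agent $i$. For $U\subseteq A$ we write $L_i(U)=\sum_{a\in U}L_{ia}$. The unit vector of object $a$ is $\one_a$.

{\bf Preferences.} Let $\cP$ be the set of strict orderings of $A$, and let $P(r)$ be the object ranked $r$-th by $P\in\cP$. A profile is $\bP=(P_1,\ldots,P_n)$. For share vectors $\pi,\pi'$, we write $\pi\succeq_P\pi'$ if $\pi$ gives at least as much weight as $\pi'$ to $\{P(1),\ldots,P(r)\}$ for every $r$.

\begin{defn}
An assignment $L$ is {\bf ordinally efficient} at $\bP$ if no assignment $L'\ne L$ satisfies $L'_i\succeq_{P_i}L_i$ for all $i$. It is {\bf ex-post efficient} if it is a convex combination of Pareto efficient deterministic assignments.
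\end{defn}

{\bf Mechanisms.} A mechanism $Q$ maps profiles to assignments. It has an efficiency property if $Q(\bP)$ has that property at every $\bP$. It satisfies {\bf equal treatment of equals} if $P_i=P_j$ implies $Q_i(\bP)=Q_j(\bP)$. It is {\bf anonymous} if permuting the reports permutes the share vectors in the same way. Anonymity implies equal treatment of equals.

In a serial dictatorship, agents take their best remaining object in a given order. The {\bf random priority} mechanism $\RP$ averages the serial dictatorships over all $n!$ orders.

{\bf Priors.} An {\bf i.i.d.\ prior} is a distribution $\mu$ on $\cP$ from which preferences are drawn independently. We put $\beta(\mu)=\max_P\mu(P)$. An {\bf exchangeable prior} is a distribution on $\cP^n$ that is invariant under permutations of the agents. Under such a prior, an agent's conditional belief about $P_{-i}$ is invariant under permutations of the other agents. We call any belief with this property {\bf exchangeable}.

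\section{Ordinal Bayesian incentive compatibility}

A mechanism is {\bf strategy-proof} if $Q_i(P_i,P_{-i})\succeq_{P_i}Q_i(P'_i,P_{-i})$ for all $i$, $P_i$, $P'_i$ and $P_{-i}$. Random priority is strategy-proof, since each serial dictatorship is. If agent $i$ holds the belief $\lambda$ about $P_{-i}$, her {\bf interim share vector} from reporting $P$ is
\[
q_i(P)=\sum_{P_{-i}}\lambda(P_{-i})\,Q_i(P,P_{-i}).
\]

\begin{defn}
A mechanism is {\bf OBIC} under a prior if $q_i(P_i)\succeq_{P_i}q_i(P'_i)$ for all $i$, $P_i$ and $P'_i$, where both sides are computed with the belief of agent $i$ when her preference is $P_i$.\footnote{Under an i.i.d.\ prior $\mu$, this belief is $\mu^{n-1}$ for every $P_i$. Under a general exchangeable prior, a type of probability zero may hold any exchangeable belief.}
\end{defn}

Let $\bar Q_i(P_i,P_{-i})$ be the average of $Q_i(P_i,\cdot)$ over the $(n-1)!$ rearrangements of $P_{-i}$ among the other agents. We call $\bar Q_i$ the {\bf symmetrized share} of agent $i$. Under an exchangeable belief, $Q_i$ and $\bar Q_i$ have the same interim shares. Hence, if every $\bar Q_i$ satisfies the strategy-proofness inequalities, then $Q$ is OBIC under every exchangeable prior. This is the case, in particular, if $\bar Q_i=\RP_i$ for all $i$.

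\subsection{A motivating example}

Let $n=4$. Suppose that two agents report $P=(a,b,c,d)$ and two report $P'=(b,a,d,c)$, with objects listed from best to worst. Random priority is ordinally inefficient here \citep{BM01}: the agents with $P$ receive some $b$, those with $P'$ receive some $a$, and they would like to trade.

These reports can be distributed among the agents in six ways, and equal treatment of equals lets us handle the six profiles differently. Table \ref{tab:ex} makes the assignment depend on which agents agree.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|}
\hline
Agents who agree & Shares for report $P$ & Shares for report $P'$\\
\hline\hline
$\{1,2\},\{3,4\}$ & $(\frac12,\frac14,\frac14,0)$ & $(0,\frac14,\frac14,\frac12)$\\
$\{1,3\},\{2,4\}$ & $(\frac14,0,\frac12,\frac14)$ & $(\frac14,\frac12,0,\frac14)$\\
$\{1,4\},\{2,3\}$ & $(\frac12,0,\frac12,0)$ & $(0,\frac12,0,\frac12)$\\
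\hline
Average $=\RP$ & $(\frac5{12},\frac1{12},\frac5{12},\frac1{12})$ & $(\frac1{12},\frac5{12},\frac1{12},\frac5{12})$\\
\hline
\end{tabular}
\caption{Shares of $(a,b,c,d)$.}
\label{tab:ex}
\end{table}

Each of the first three rows is ordinally efficient, as Lemma \ref{lem:list} below confirms. An agent with an exchangeable belief regards the three rows as equally likely, whichever of the two preferences she reports. Thus, she expects exactly her random priority shares.

\section{Exchangeable priors and possibilities}

Our first result extends the example to all profiles.

\begin{theorem}\label{th:free}
For every $n$, there is an ex-post efficient mechanism $Q$ that satisfies equal treatment of equals and has $\bar Q_i=\RP_i$ for all $i$. It is therefore OBIC under every exchangeable prior. Moreover:
\begin{enumerate}
\item[(a)] If $n\le6$, then $Q$ is ordinally efficient.
\item[(b)] For every $n$, the assignment $Q(\bP)$ is ordinally efficient whenever some preference is reported by exactly one agent.
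\item[(c)] If $n\ge7$, the probability that $Q(\bP)$ is ordinally inefficient is at most $6/(n-2)$ under any exchangeable prior. It is also at most $(4n\beta(\mu))^{n/2}$ under any i.i.d.\ prior $\mu$.
\end{enumerate}
\end{theorem}

The proof needs some notation and four lemmas. A {\bf list} is an ordering $(o_1,\ldots,o_n)$ of the objects, and the {\bf tail} of $o_j$ is $\{o_j,\ldots,o_n\}$. A list {\bf supports} $L$ at $\bP$ if, whenever $L_{ia}>0$, the object $a$ is the $P_i$-best object in its own tail. An object that is best in some tail is also best in its own. The assignments supported by a given list form a convex set, and this set is closed under averaging the rows of agents with equal preferences.

\begin{lemma}\label{lem:list}
An assignment supported by a list is ordinally efficient.
\end{lemma}
\begin{proof}
Suppose $(o_1,\ldots,o_n)$ supports $L$, and $L'_i\succeq_{P_i}L_i$ for all $i$. Fix $j<n$ and let $O=\{o_1,\ldots,o_j\}$. Let $U_i\subseteq O$ be the set of objects that $i$ prefers to every object outside $O$. It is a top segment of $P_i$, and it contains every $a\in O$ with $L_{ia}>0$. So,
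\[
L_i(O)=L_i(U_i)\le L'_i(U_i)\le L'_i(O).
\]
Summed over $i$, both ends equal $j$. Hence $L_i(O)=L'_i(O)$ for all $i$ and $j$, which gives $L=L'$.
\end{proof}

The {\bf composition} of a profile is the multiset $M$ of its reports. We write $m_t$ for the multiplicity of a preference $t$ in $M$, and $W(M)$ for the set of sequences with composition $M$. A {\bf plan} for $M$ gives a share vector $x_t$ to each preference $t$ in $M$, with $\sum_t m_tx_{ta}=1$ for every object $a$. At any profile in $W(M)$, a plan defines an assignment that treats equals equally. Whether this assignment is efficient, or is supported by a given list, does not depend on which profile in $W(M)$ is used.

A sequence $v\in W(M)$ can also be read as a picking order, in which the $j$-th picker has preference $v_j$. Let $S(v)$ be the plan that gives each $t$ the uniform lottery over the $m_t$ objects picked by agents with preference $t$. This plan is an average of serial dictatorship outcomes, and it is supported by the list of objects in the order in which they are picked. At every profile with composition $M$, random priority uses the plan
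\begin{equation}\label{eq:rp}
\frac1{|W(M)|}\sum_{v\in W(M)}S(v).
\end{equation}

\begin{lemma}\label{lem:insert}
Let $u$ be a sequence of $n-1$ preferences and let $s\in\cP$. Let $u^j$ be obtained by inserting $s$ into $u$ so that it occupies position $j$. Then a single list supports all of $S(u^1),\ldots,S(u^n)$.
\end{lemma}
\begin{proof}
Let $o_1,\ldots,o_{n-1}$ be the successive picks of the members of $u$ when $s$ is absent, and let $o_n$ be the remaining object. Under $u^j$, the first $j-1$ members pick as before, and $s$ takes her best object in the tail of $o_j$.

For $l\ge j$, the $l$-th member of $u$ faces the tail of $o_l$ with one object missing. This holds for $l=j$, and it passes from $l$ to $l+1$ as follows. If the missing object is not $o_l$, she takes $o_l$. If it is $o_l$, she takes her best object in the tail of $o_{l+1}$. In either case, the tail of $o_{l+1}$ with one object missing remains. So, every agent takes her best object in some tail.
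\end{proof}

A nonempty set $C\subseteq W(M)$ of profiles is {\bf balanced} if, for every agent $i$ and preference $t$, the fraction of profiles in $C$ with $P_i=t$ is $m_t/n$. For example, consider the {\bf rotation classes}, the orbits in $W(M)$ under cyclic shifts of the agents. Each has at most $n$ elements. Each is balanced, because the fraction in question does not depend on $i$.

\begin{lemma}\label{lem:balanced}
Suppose every $W(M)$ is partitioned into balanced classes, and the classes $C$ have plans $x^C$ with
\begin{equation}\label{eq:avg}
\sum_C|C|\,x^C=\sum_{v\in W(M)}S(v).
\end{equation}
Then the mechanism that uses $x^C$ at all profiles in $C$ has $\bar Q_i=\RP_i$ for all $i$.
\end{lemma}
\begin{proof}
Fix $i$ and a profile with composition $M$ and $P_i=t$. Rearranging $P_{-i}$ at random gives the uniform distribution on the $|W(M)|m_t/n$ profiles in $W(M)$ at which $i$ reports $t$. Of these, $|C|m_t/n$ lie in $C$. Hence $\bar Q_i=\sum_C|C|x^C_t/|W(M)|$, which is $\RP_i$ by (\ref{eq:rp}) and (\ref{eq:avg}).
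\end{proof}

The last lemma handles a case in which Lemma \ref{lem:insert} is not enough.

\begin{lemma}\label{lem:odd}
Let $n\ge5$ be odd, and let $M$ consist of $n-2$ copies of $R$ and two copies of $P\ne R$. Then $W(M)$ can be split into $(n-1)/2$ groups of $n$ sequences, such that within each group a single list supports all the plans $S(v)$.
\end{lemma}
\begin{proof}
Name the objects $1,\ldots,n$ from best to worst according to $R$. Call $x$ a {\em record} if it is $P$-best in $\{x,\ldots,n\}$. Let $x_1<\cdots<x_p=n$ be the records, put $x_0=0$, and define the blocks $B_j=\{x_{j-1}+1,\ldots,x_j\}$. For $c\in B_j$, the $P$-best object in $\{c,\ldots,n\}$ is $x_j$.

Identify $v\in W(M)$ with the {\em edge} $\{c,c'\}$, $c<c'$, formed by the two positions at which $P$ occurs. If $c\in B_j$, the first agent with preference $P$ takes $x_j$. If $c'\in B_l$ with $l>j$, then the first $c'-1$ pickers take $\{1,\ldots,c'-1\}$, and the second agent with preference $P$ takes $x_l$. We call such an edge {\em crossing}. If instead $c'\in B_j$, she takes her best object in $\{c'-1,\ldots,n\}\setminus\{x_j\}$, where $c'-1\in B_j\setminus\{x_j\}$. Two facts follow.

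\begin{enumerate}
\item[(i)] The list $(1,\ldots,n)$ supports all crossing edges. Every object is $R$-best in its tail, and the agents with preference $P$ take records.

\item[(ii)] The list obtained from $(1,\ldots,n)$ by moving $x_j$ to the front of $B_j$ supports all edges that meet $B_j$. At such an edge, $x_j$ goes to an agent with preference $P$, and every other object is $R$-best in its tail. Every record is still $P$-best in its tail. If the edge lies inside $B_j$, the set $\{c'-1,\ldots,n\}\setminus\{x_j\}$ is a tail of the new list.
\end{enumerate}

Now split each block into pairs of positions, leaving one position over if the block has odd size. Call these pairs {\em pure}. The leftover positions lie in different blocks, and there is an odd number of them. Set one leftover position $z$ aside, and split the others into {\em mixed} pairs. There are $(n-1)/2$ pairs in all.

We form one group for each pair. It contains the pair itself, the two edges from the pair to $z$, and two of the four edges between the pair and each other pair. The four edges between two pairs are divided arbitrarily, with one exception. If one pair is mixed and the other is a pure pair in $B_j$, choose a member of the mixed pair outside $B_j$, and give the mixed pair the two edges at that member.

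The groups partition the edges, and each has $3+2\cdot\frac{n-3}{2}=n$ of them. All edges in the group of a mixed pair are crossing, so (i) applies. All edges in the group of a pure pair meet its block, so (ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:free}]
For each composition $M$ we construct balanced classes and plans that satisfy (\ref{eq:avg}). Every plan will be a convex combination of plans $S(v)$, so the mechanism will be ex-post efficient and treat equals equally. Lemma \ref{lem:balanced} then gives $\bar Q_i=\RP_i$. Write $W=W(M)$, and let $k$ be the number of distinct preferences in $M$.

\step{1} Suppose that, for some $s$ in $M$, the set $W$ can be partitioned into balanced classes of size $n/m_s$. Let $M-s$ be $M$ with one copy of $s$ removed. The number of classes is $|W|m_s/n=|W(M-s)|$, so we can match the classes one-to-one with the sequences $u\in W(M-s)$. To the class matched with $u$, give the plan
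\[
x^C=\frac1n\sum_{j=1}^nS(u^j).
\]
It is ordinally efficient by Lemmas \ref{lem:list} and \ref{lem:insert}. Every $v\in W$ equals $u^j$ for exactly $m_s$ pairs $(u,j)$. Therefore
\[
\sum_C|C|\,x^C=\frac1{m_s}\sum_{u}\sum_{j=1}^nS(u^j)=\sum_{v\in W}S(v).
\]
A partition of this kind exists in each of the following cases.
\begin{itemize}
\item Some $m_s$ equals $1$. Take the rotation classes, all of which have size $n$.
\item All multiplicities equal $n/k$. Take the orbits under a cyclic renaming of the $k$ preferences. Each orbit has $k$ profiles, and within it each agent reports each preference once.
\item The multiplicities are $(n-2,2)$ and $n$ is even. Identify a profile with the two agents who report the preference of multiplicity $2$. The edges of the complete graph on an even number of vertices can be partitioned into perfect matchings, and each matching is a balanced class of size $n/2$.
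\end{itemize}

\step{2} Suppose the multiplicities are $(n-2,2)$ and $n\ge5$ is odd. No nontrivial rotation fixes a set of two agents, so there are $(n-1)/2$ rotation classes, each of size $n$. Match them with the groups of Lemma \ref{lem:odd}, and let $x^C$ be the average of $S(v)$ over the group matched with $C$. These plans satisfy (\ref{eq:avg}), and they are ordinally efficient by Lemma \ref{lem:list}.

Steps 1 and 2 cover every composition with a multiplicity equal to $1$, which proves (b). For $n\le6$, any other composition has either equal multiplicities or multiplicities $(3,2)$ or $(4,2)$. This proves (a).

\step{3} Consider any remaining composition. Plans lie in an affine space of dimension $d=(k-1)(n-1)$. By Carath\'eodory's theorem, the plan (\ref{eq:rp}) can be written as $\sum_{l=0}^d\alpha_lS(v_l)$, a convex combination of $d+1$ of the plans $S(v)$. Cut $[0,1]$ into consecutive intervals $I_l$ of lengths $\alpha_l$. Cut it again into consecutive intervals $J_C$ of lengths $|C|/|W|$, one for each rotation class. Define
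\[
x^C=\sum_{l=0}^d\frac{|I_l\cap J_C|}{|J_C|}\,S(v_l).
\]
Then (\ref{eq:avg}) holds. For all but at most $d$ classes, $x^C$ is a single $S(v_l)$, and so it is ordinally efficient. Thus at most $dn$ profiles in $W$ receive an ordinally inefficient assignment.

\step{4} We prove (c). We first show that $|W|\ge(k-1)\binom n3$ for the compositions of Step 3. If $k=2$, both multiplicities are at least $3$ and this is clear. If $k\ge3$, let $m$ be the smallest multiplicity and let $r=n-m$. All multiplicities are at least $2$, and $m\le n/3$. Hence $r\ge2(k-1)$ and $r-1\ge(n-2)/3$. Choosing the positions of two of the preferences gives
\[
|W|\ge\binom n2\binom r2\ge\binom n2\frac{(k-1)(n-2)}3=(k-1)\binom n3.
\]
So, the fraction of profiles in $W$ with an inefficient assignment is at most $n(n-1)/\binom n3=6/(n-2)$. Under an exchangeable prior, the profile is uniform on $W$ given its composition. This gives the first bound.

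For the second bound, let $\beta=\beta(\mu)$. We may assume $n\beta\le1$. By (b), inefficiency requires at least $\lceil n/2\rceil$ agents to repeat the report of an agent with a smaller index. Given the earlier reports, an agent does so with probability at most $n\beta$. A union bound over sets of $\lceil n/2\rceil$ agents gives a probability of at most $2^n(n\beta)^{n/2}$.
\end{proof}

\section{Diffuse priors and anonymous mechanisms}

For $n\ge7$, Theorem \ref{th:free} may leave some profiles with inefficient assignments. We now show that all inefficiency can be removed when the prior is known and sufficiently spread out. For an i.i.d.\ prior $\mu$ and distinct objects $a,b$, define
\[
\nu_{ab}=\mu\{P:\ P(1)=a,\ P(2)=b\},\qquad \gamma(\mu)=\min_{a\ne b}\nu_{ab}.
\]

\begin{defn}
An i.i.d.\ prior $\mu$ is {\bf diffuse} if $\gamma(\mu)\ge n^2\beta(\mu)$.
\end{defn}

A diffuse prior need not have full support. Since $\gamma\le(n-2)!\,\beta$, with equality at the uniform prior, diffuse priors exist exactly when $n\ge7$.

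\begin{theorem}\label{th:diffuse}
Let $n\ge7$ and let $\mu$ be a diffuse i.i.d.\ prior. There is an anonymous and ordinally efficient mechanism whose interim shares under $\mu$ are those of random priority. In particular, it is OBIC under $\mu$.
\end{theorem}

The proof rounds random priority to an efficient mechanism, and then cancels the rounding error exactly at a family of profiles where there is room to do so. We describe these profiles first.

A pair $(i,b)\in N\times A$ is a {\bf pivot} of a profile if the agents other than $i$ all rank $b$ second and have distinct top objects. These top objects then make up $A\setminus\{b\}$. A profile is {\bf special} if it has a pivot. Given a pivot $(i,b)$, let $X^b$ be the deterministic assignment that gives $b$ to $i$ and every other agent her top object. For $a\,P_i\,b$, let $X^a$ be obtained from $X^b$ by letting $i$ and the holder of $a$ exchange objects.

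\begin{lemma}\label{lem:special}
Let $n\ge4$. A profile has at most two pivots. If $(i,b)$ is a pivot of $\bP$, then $\RP(\bP)$ is a convex combination of $X^b$ and the $X^a$ with $a\,P_i\,b$, in which each has weight at least $\frac1{n(n-1)}$. Every assignment whose positive entries are among those of $\RP(\bP)$ is ordinally efficient at $\bP$.
\end{lemma}
\begin{proof}
The object $b$ is ranked second by at least $n-1$ agents, so all pivots share it. If $(i,b)$ and $(i',b)$ are pivots, then $i$ and $i'$ have the same top object. Given $i$, at most one $i'\ne i$ has this property.

In a serial dictatorship, the agents before $i$ take their top objects. Then $i$ takes either $b$ or some $a$ with $a\,P_i\,b$. In the latter case, the agent whose top is $a$ later takes $b$. Everyone else gets her top. If $a=P_i(r)$ and $a\,P_i\,b$, then $X^a$ results exactly when $r-1$ given agents precede $i$ and one given agent follows her. This has probability $1/(r(r+1))$, and $r\le n-1$. If $b=P_i(r)$, then $X^b$ results with probability $1/r$.

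Finally, list first the objects that $i$ ranks below $b$, then those she ranks above $b$ in her own order, and then $b$. This list supports $\RP(\bP)$, and hence every assignment with no additional positive entries. Now apply Lemma \ref{lem:list}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:diffuse}]
All mechanisms in this proof are anonymous, so we omit the agent's index from interim shares. Let $q^{\RP}$ denote those of random priority. Whether a profile is special depends only on its composition.

\step{1} We round random priority. Consider the mechanisms that agree with $\RP$ at special compositions and, at each other composition $M$, use a lottery over the plans $S(v)$, $v\in W(M)$. The lotteries for which $q(P)=q^{\RP}(P)$ for all $P$ form a polytope, which is nonempty by (\ref{eq:rp}). Besides nonnegativity and one normalization for each composition, it is defined by at most $(n-1)\,n!$ linear equations. At a vertex of this polytope, therefore, at most $(n-1)\,n!$ of the lotteries are non-degenerate. Replace each of these by a single plan $S(v)$, and call the resulting mechanism $Q^0$. It is ordinally efficient by Lemmas \ref{lem:list} and \ref{lem:special}.

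Let $e(P)=q^{\RP}(P)-q^0(P)$. Given an agent's report, any one composition has probability at most $(n-1)!\,\beta^{n-1}$. Hence,
\begin{equation}\label{eq:delta}
\|e(P)\|_1\le\delta:=2(n-1)\,n!\,(n-1)!\,\beta^{n-1}\qquad\forall~P\in\cP.
\end{equation}
The coordinates of $e(P)$ sum to zero. Also $\sum_P\mu(P)e(P)=0$, because every anonymous mechanism gives each agent an ex ante share $1/n$ of each object.

\step{2} We express the errors as trades that cancel on average. Consider real vectors indexed by ordered pairs of distinct objects. Let $\pr{a,b}$ denote the unit vectors, and put $\pr{a,a}=0$. Define a linear map $\partial$ by $\partial\pr{a,b}=\one_a-\one_b$. We construct vectors $y_P$, $P\in\cP$, such that $y_P(a,b)=0$ unless $a\,P\,b$, and
\begin{equation}\label{eq:y}
\partial y_P=e(P),\qquad\sum_P\mu(P)\,y_P=0,\qquad\|y_P\|_1\le\frac{4\delta}\gamma.
\end{equation}

Start with $y^0_P=\sum_{a}e_a(P)\pr{a,P(n)}$, which satisfies $\partial y^0_P=e(P)$. The vector $Y=\sum_P\mu(P)y^0_P$ has $\partial Y=0$ and $\|Y\|_1\le\delta$. For distinct objects $a,b,c$, let
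\[
T(a,b,c)=\pr{a,b}+\pr{b,c}-\pr{a,c},
\]
so that $\partial T(a,b,c)=0$. Fix an object $z$. Applying the linear map $\one_a\mapsto\pr{a,z}$ to the equation $\partial Y=0$ shows that
\[
Y=\sum_{a\ne b}Y(a,b)\big(\pr{a,b}+\pr{b,z}-\pr{a,z}\big).
\]
The expression in parentheses is $T(a,b,z)$ if $a,b\ne z$, and it is zero if $b=z$. If $a=z$, it equals $T(z,b,c)+T(b,z,c)$ for any $c\notin\{b,z\}$. Consequently, there are objects $c_{ab}\notin\{a,b\}$ and numbers $|\tau_{ab}|\le\delta$ such that
\[
Y=\sum_{a\ne b}\tau_{ab}\,T(a,b,c_{ab}).
\]
For $P$ with $P(1)=a$ and $P(2)=b$, define
\[
y_P=y^0_P-\frac{\tau_{ab}}{\nu_{ab}}\,T(a,b,c_{ab}).
\]
Since $a\,P\,b\,P\,c_{ab}$, this vector involves only pairs that are ordered as in $P$. The two equations in (\ref{eq:y}) hold by construction, and $\|y_P\|_1\le\delta+3\delta/\gamma\le4\delta/\gamma$.

\step{3} We carry out the trades at special profiles. The probability that $(i,b)$ is a pivot, given any report of $i$, is
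\[
\kappa_b=(n-1)!\prod_{c\ne b}\nu_{cb}\ \ge\ (n-1)!\,\gamma^{n-1}.
\]
For a pivot $(i,b)$ of $\bP$, let
\[
\Delta^{i,b}(\bP)=\frac1{\kappa_b}\sum_{a:\ a\,P_i\,b}y_{P_i}(a,b)\,(X^a-X^b).
\]
Define $Q(\bP)$ as $Q^0(\bP)$ plus the sum of $\Delta^{i,b}(\bP)$ over the pivots of $\bP$. This definition is anonymous.

To see that $Q(\bP)$ is an assignment, note that $(n^n/n!)^2\ge16n^3$ for $n\ge7$. At $n=7$, the left side exceeds $26000$ and the right side is $5488$. With each unit increase in $n$, the left side grows by a factor of at least $4$ and the right side by a factor below $2$. Using (\ref{eq:delta}), (\ref{eq:y}), $\gamma\ge n^2\beta$ and $\beta\ge1/n!$, we get
\[
\frac{\|y_P\|_1}{\kappa_b}\le\frac{8(n-1)\,n!\,\beta^{n-1}}{\gamma^n}\le\frac{8(n-1)(n!)^2}{n^{2n}}\le\frac1{2n(n-1)}.
\]
By Lemma \ref{lem:special}, both $\RP(\bP)+\Delta^{i,b}(\bP)$ and $\RP(\bP)+2\Delta^{i,b}(\bP)$ are convex combinations of $X^b$ and the $X^a$. With one pivot, $Q(\bP)$ is of the first form. With two pivots, it is the average of two assignments of the second form. In either case $Q(\bP)$ is an assignment whose positive entries are among those of $\RP(\bP)$, so it is ordinally efficient.

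\step{4} We compute the effect on an agent $j$ who reports $P$. The pivot $(j,b)$ occurs with probability $\kappa_b$, and it contributes $\sum_ay_P(a,b)(\one_a-\one_b)$ to her interim shares. Summing over $b$ gives $\partial y_P=e(P)$.

A pivot $(i,b)$ with $i\ne j$ can occur only if $b=P(2)$. It then changes the shares of $j$ by
\[
\kappa_b^{-1}\,y_{P_i}(a,b)\,(\one_b-\one_a),\qquad\text{where }a=P(1).
\]
Whether $(i,b)$ is a pivot depends only on $P_{-i}$, and $P_i$ is independent of $P_{-i}$. By the second equation in (\ref{eq:y}), this change has expectation zero. Hence $q(P)=q^0(P)+e(P)=q^{\RP}(P)$ for every $P$.
\end{proof}

We can now say how far the possibility at the uniform prior extends.

\begin{cor}\label{cor:priors}
Let $G_n$ be the set of i.i.d.\ priors under which some OBIC mechanism is ordinally efficient and satisfies equal treatment of equals.
\begin{enumerate}
\item[(a)] If $n\le6$, then $G_n$ contains every i.i.d.\ prior.
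\item[(b)] If $n\ge7$, then $G_n$ contains every $\mu$ with $\max_P\mu(P)\le\frac{(n-2)!}{n^2}\min_P\mu(P)$. In particular, it contains a neighborhood of the uniform prior.
\item[(c)] $G_n$ contains an open set whose share of the volume of the simplex of priors tends to one as $n\to\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from Theorem \ref{th:free}. Part (b) follows from Theorem \ref{th:diffuse}, because $\gamma\ge(n-2)!\min_P\mu(P)$ and $(n-2)!>n^2$.

For (c), draw $\mu$ uniformly from the simplex. Each $\nu_{ab}$ has a beta distribution with mean $\rho=1/(n(n-1))$ and variance at most $\rho/n!$. By Chebyshev's inequality and a union bound, $\gamma\le1/(2n^2)$ has probability at most $4n^4/n!$. The event $\beta\ge1/(2n^4)$ has probability at most $n!\,(1-1/(2n^4))^{n!-1}$. Both bounds tend to zero, and outside these events $\mu$ lies in the open set $\{\gamma>n^2\beta\}$.
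\end{proof}

\section{Locally robust OBIC}

We turn to the robustness notion of \citet{DM22}. A preference $P'$ is an {\bf $(a,b)$-swap} of $P$ if $a$ is immediately above $b$ in $P$, and $P'$ reverses just these two objects.

\begin{defn}
A mechanism satisfies {\bf elementary monotonicity} if an $(a,b)$-swap of an agent's report never lowers her share of $b$ and never raises her share of $a$, whatever the others report. It is {\bf locally robust OBIC (LROBIC)} at an i.i.d.\ prior $\mu$ if it is OBIC under all i.i.d.\ priors in some neighborhood of $\mu$.
\end{defn}

Corollary 2 of \citet{DM22} states that, for $n\ge4$, no LROBIC mechanism is ordinally efficient and satisfies equal treatment of equals. Theorem \ref{th:free}(a) gives a counterexample.

\begin{cor}
For $n\in\{4,5,6\}$, there is an ordinally efficient mechanism that satisfies equal treatment of equals and is LROBIC at every i.i.d.\ prior.
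\end{cor}

Their Theorem 2 states that LROBIC and elementary monotonicity together are equivalent to strategy-proofness. Both statements rest on their Lemma 1, whose proof views an interim constraint as a polynomial in $\mu$ and concludes that the term belonging to each $P_{-i}$ vanishes. However, all rearrangements of $P_{-i}$ produce the same monomial, so only the sum of their terms has to vanish. Their argument, with this correction, gives part (a) below.

\begin{theorem}\label{th:robust}
\leavevmode
\begin{enumerate}
\item[(a)] Let $Q$ satisfy elementary monotonicity, and let $\mu$ be an i.i.d.\ prior. Then $Q$ is LROBIC at $\mu$ if and only if $\bar Q_i(P_i,P_{-i})\succeq_{P_i}\bar Q_i(P'_i,P_{-i})$ for all $i$, $P_i$, $P'_i$ and $P_{-i}$. In that case, $Q$ is OBIC under every exchangeable prior.
\item[(b)] For every $n\ge3$, there is a mechanism that satisfies elementary monotonicity and is OBIC under every exchangeable prior, but is not strategy-proof.
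\end{enumerate}
\end{theorem}

The proof uses the following replacement for their lemma.

\begin{lemma}\label{lem:inv}
Suppose $Q$ is LROBIC at some i.i.d.\ prior, and $P'_i$ is an $(a,b)$-swap of $P_i$. Then $\bar Q_{ic}(P_i,P_{-i})=\bar Q_{ic}(P'_i,P_{-i})$ for all $P_{-i}$ and all $c\notin\{a,b\}$.
\end{lemma}
\begin{proof}
Let $a=P_i(r)$. For $l\ne r$, the two preferences have the same set of $l$ best objects. OBIC, applied in both directions, gives this set the same interim share under both reports. Taking differences, $q_{ic}(P_i)-q_{ic}(P'_i)=0$ at every prior in the neighborhood.

The left side is a homogeneous polynomial of degree $n-1$ in the numbers $\mu(P)$. It vanishes on a relatively open subset of the simplex, hence on an open cone, and hence identically. The coefficient of $\prod_{j\ne i}\mu(P_j)$ is $\bar Q_{ic}(P_i,P_{-i})-\bar Q_{ic}(P'_i,P_{-i})$ times the number of distinct rearrangements of $P_{-i}$.
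\end{proof}

\begin{proof}[Proof of Theorem \ref{th:robust}]
(a) We saw in Section 3 that the stated inequalities imply OBIC under every exchangeable prior. Conversely, let $Q$ be LROBIC. Elementary monotonicity passes from $Q_i$ to $\bar Q_i$. By Lemma \ref{lem:inv}, an $(a,b)$-swap therefore moves a nonnegative amount of $\bar Q_i$ from $a$ to $b$ and changes nothing else. Any report $P'_i$ can be turned into $P_i$ by a sequence of swaps, each of which lifts an object above one that is worse according to $P_i$. Each swap weakly improves $\bar Q_i$ according to $\succeq_{P_i}$.

(b) Let $r_a(P)$ be the rank of $a$ in $P$, let $\eta=1/(4n^2)$, and define
\[
F_{ia}(\bP)=\frac1n+\eta\Big(\frac1n\sum_{j\in N}r_a(P_j)-r_a(P_i)\Big).
\]
This is an anonymous mechanism whose entries are at least $3/(4n)$. An $(a,b)$-swap moves exactly $\eta(1-1/n)$ of the agent's share from $a$ to $b$ and leaves her other shares unchanged. So $F$ is strategy-proof, by the argument in (a).

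Fix three distinct preferences $R_1,R_2,R_3$. Let $h(\bP)$ be the sign of $\sigma$ if $(P_1,P_2,P_3)=(R_{\sigma(1)},R_{\sigma(2)},R_{\sigma(3)})$ for a permutation $\sigma$ of $\{1,2,3\}$, and let it be zero otherwise. Put $a^*=R_1(1)$ and $b^*=R_1(2)$. Let $D$ be the matrix with $D_1=\one_{a^*}-\one_{b^*}$, $D_2=-D_1$, and all other rows zero. Define the mechanism
\[
Q(\bP)=F(\bP)+\frac\eta4\,h(\bP)\,D.
\]
A change of report alters each entry of the second term by at most $\eta/2<\eta(1-1/n)$, so $Q$ satisfies elementary monotonicity. For any $i$, exchanging the reports of two agents in $\{1,2,3\}\setminus\{i\}$ reverses the sign of $h$. Hence $\bar Q_i=F_i$, and $Q$ is OBIC under every exchangeable prior.

Now let agents $2$ and $3$ report $R_2$ and $R_3$, and let the true preference of agent $1$ be $R_1$ with its second and third objects swapped. By reporting $R_1$, she raises her share of her top object $a^*$ by $\eta/4$. So $Q$ is not strategy-proof.
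\end{proof}

An anonymous mechanism has $\bar Q_i=Q_i$, so the conclusions of \citet{DM22} hold in that class.

\begin{cor}\label{cor:anon}
An anonymous mechanism is LROBIC at some i.i.d.\ prior and satisfies elementary monotonicity if and only if it is strategy-proof. For $n\ge4$, no anonymous mechanism is both LROBIC and ordinally efficient.
\end{cor}
\begin{proof}
The first statement follows from Theorem \ref{th:robust}(a), since strategy-proofness implies elementary monotonicity. For the second, we use the theorem of \citet{MS17}: if $n\ge4$, there is no ordinally efficient mechanism satisfying equal treatment of equals in which every $(a,b)$-swap leaves the agent's shares of all other objects unchanged. By Lemma \ref{lem:inv}, an anonymous LROBIC mechanism has this invariance property.
\end{proof}

Corollary \ref{cor:anon} shows that the restrictions in our two constructions are needed. The mechanism of Theorem \ref{th:free}(a) cannot be made anonymous when $n\ge4$, and the anonymous mechanism of Theorem \ref{th:diffuse} cannot be chosen independently of the prior.

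\end{document}
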